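# Strict convexity in place of strong convexity: convergence of the sequential parametric convex approximation method on smooth Kurdyka–Łojasiewicz problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The sequential parametric convex approximation (SPCA) method replaces nonconvex constraints by convex upper estimates. Beck, Ben-Tal and Tetruashvili showed that, for a strictly convex objective, its regular accumulation points are KKT points. We prove that a single such accumulation point forces the whole sequence to converge, provided that the problem has the Kurdyka–Łojasiewicz property, the objective has a locally Lipschitz gradient, and the estimates have uniformly quadratic error. Neither strong convexity nor a proximal term is needed. If the estimates share a strictly convex part with a locally Lipschitz gradient, the objective may be linear and no constraint qualification is needed for convergence to a Fritz John point. Three examples of divergence mark the limits of these results. For truss topology design with a compact level set, and with stress and displacement constraints on one load, we prove that the displacements and stresses converge.

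**Keywords** Nonconvex optimization · Successive convex approximations · Kurdyka–Łojasiewicz property · Strict convexity · Truss topology design

## 1 Introduction

We study the problem

$$(P)\qquad \min\{f(x):\ g_i(x)\le 0,\ i=1,\dots,p,\ \ x\in C\}.$$

The functions $f,g_i$ are continuously differentiable on an open convex set $\Omega\subseteq\mathbb R^n$, and both $f$ and the set $C\subseteq\Omega$ are convex. At a feasible point $x_k$, the SPCA method of Beck, Ben-Tal and Tetruashvili [5] replaces each $g_i$ by a convex upper estimate that is exact at $x_k$. A solution of the resulting convex problem is the next iterate.

The main result of [5], Proposition 3.2, has two parts. If $f$ is strictly convex, every regular accumulation point (one with linearly independent active gradients) is a KKT point. If $f$ is only convex, the same conclusion holds when the sequence is assumed to converge. Neither part shows that it does converge, and the first does not apply to the truss problems of [5], whose objective is linear.

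Inner approximation methods go back to Marks and Wright [13]. Analyses under Slater or Mangasarian–Fromovitz conditions were given in [10,15,17]. Convergence of the whole sequence was obtained by Bolte and Pauwels [9] for semialgebraic problems with uniformly strongly convex models of the objective, under a qualification condition. Their result covers the moving balls method [3]. It has been extended to line searches [20], metric spaces [11] and inexact subproblems [12,19], and Liu and Pan [12] weakened the qualification to a bounded multiplier property.

These whole-sequence results combine the Kurdyka–Łojasiewicz (KL) property with a sufficient decrease inequality,

$$f(x_k)-f(x_{k+1})\ge c\|x_{k+1}-x_k\|^2, \tag{1.1}$$

for the objective or for a substitute. Strict convexity does not supply (1.1). Lemma 3.1 of [5] asserts that a smooth strictly convex function is strongly convex on compact convex sets, but $x^4$ on $[-1,1]$ is a counterexample. (Proposition 3.2 of [5] remains valid, since its proof needs only $x_{k+1}-x_k\to0$.)

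We prove convergence without (1.1). Assume a compact level set, the KL property, and estimates with uniformly quadratic error. Theorem 3.6 shows that the iterates converge in each of the following cases.

- The objective is strictly convex with a locally Lipschitz gradient, and one accumulation point satisfies the Mangasarian–Fromovitz condition.
- At one accumulation point, the functions that carry positive multipliers jointly contain a fixed strictly convex part with a locally Lipschitz gradient.
- Every upper estimate contains the same such part. This case needs no constraint qualification.

The last two cases allow a linear objective. The KL and smoothness assumptions are not made in [5], and they are what we pay for the stronger conclusion. They hold for the usual estimates of smooth semialgebraic problems.

The proof measures steps through a map $T$, typically the gradient of the strictly convex part. It bounds $\|T(x_{k+1})-T(x_k)\|$ by a multiple of the distance from $x_k$ to the feasible points that are better than $x_{k+1}$. The summability of such distances under the KL property is known [4,8], and it was applied to the proximal algorithm in [8]. We also use the classical cocoercivity inequality [14]. Two related ideas should be credited. Smoothness replaces strong convexity in the residual bounds of [1] for the difference-of-convex algorithm, and strong convexity in the constraints is used in [18] to make the steps tend to zero.

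Section 2 states the method and the assumptions. Section 3 contains the convergence theorem, rates and counterexamples. Section 4 treats truss design, where $T$ is the displacement vector.

## 2 The sequential parametric convex approximation (SPCA) method

Let $X$ be the feasible set of $(P)$ and let $x_0\in X$. Throughout, we assume that

$$S:=\{x\in X: f(x)\le f(x_0)\}$$

is compact, and we write $K:=\operatorname{conv}S\subseteq C$. The estimate of $g_i$ used at $x_k$ is denoted by $G_i^k$.

**Property A** *Each $G_i^k$ is convex and continuously differentiable on $\Omega$, with $G_i^k\ge g_i$ and $G_i^k(x_k)=g_i(x_k)$.*

In [5], $G_i^k=G_i(\cdot,\psi_i(x_k))$ for a continuous parameter map $\psi_i$. We do not need this form. The setting of [5] is recovered by taking $C=\Omega=\mathbb R^n$, and $G_i^k=g_i$ for the convex constraints.

**Property B** *There are $L>0$ and an open set $U$ with $S\subseteq U\subseteq\Omega$ such that, for all $i$ and $k$,*

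$$G_i^k(x)\le g_i(x)+L\|x-x_k\|^2,\qquad x\in U. \tag{2.1}$$

*Example 2.1* The difference $G_i^k-g_i$ and its gradient vanish at $x_k$. Hence Property B holds if the gradients of these differences are uniformly Lipschitz on a convex neighborhood of $K$. In particular, let $g_i=g_i^+-g_i^-$, where $g_i^\pm$ are convex with locally Lipschitz gradients. Then the *convex–concave estimates*

$$G_i^k(x)=g_i^+(x)-g_i^-(x_k)-\langle\nabla g_i^-(x_k),x-x_k\rangle$$

have Properties A and B.

The last assumption concerns only the problem. The *slope* at $x\in X$ is

$$\operatorname{sl}(x):=\limsup_{z\to x,\ z\in X\setminus\{x\}}\frac{\max\{f(x)-f(z),0\}}{\|x-z\|},$$

with value $0$ at isolated points. A *desingularizer* is a continuous function $\chi:[0,\infty)\to[0,\infty)$ with $\chi(0)=0$ and with a continuous positive derivative on $(0,\infty)$.

**Property C (KL property)** *Every $\bar x\in S$ has a neighborhood $V$ and a desingularizer $\chi$ such that*

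$$\chi'(f(x)-f(\bar x))\operatorname{sl}(x)\ge1\quad\text{for all }x\in X\cap V\text{ with }f(x)>f(\bar x).$$

This holds whenever $f$ and $X$ are locally definable in an o-minimal structure; see [7] and [11, Theorem 4.3]. It therefore holds if $C$ is semialgebraic and each of $f,g_1,\dots,g_p$ is semialgebraic or real analytic. The estimates need not be definable.

> **SPCA method.** For $k=0,1,\dots$, consider
> $$(P_k)\qquad \min\{f(x):x\in X_k\},\qquad X_k:=\{x\in C: G_i^k(x)\le0,\ i=1,\dots,p\}.$$
> If $x_k$ solves $(P_k)$, stop. Otherwise let $x_{k+1}$ be any solution of $(P_k)$.

After a stop, we regard the iterates and the estimates as constant. The following facts are essentially those of [5, Sect. 2].

**Lemma 2.2** *Under Property A, every $(P_k)$ has a solution and every $x_k$ lies in $S$. The values $f(x_k)$ decrease strictly until the method stops, and they converge to a limit $f^*$.*

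*Proof* If $x_k\in S$, Property A gives $x_k\in X_k\subseteq X$. Hence $\{x\in X_k:f(x)\le f(x_k)\}$ is a nonempty closed subset of $S$, on which $f$ attains its minimum. The claims follow by induction and the compactness of $S$. □

## 3 Convergence analysis and examples

For a sequence in $S$ whose values $f(x_k)$ decrease strictly to $f^*$, put

$$e_k:=f(x_k)-f^*,\qquad S_k:=\{z\in X:f(z)<f(x_k)\},\qquad d_k:=\operatorname{dist}(x_k,S_{k+1}).$$

Each $S_k$ is a nonempty subset of $S$. Our first lemma is the error bound form of the KL property [4,8]. We include its proof.

**Lemma 3.1** *Assume Property C, and let $\{x_k\}\subseteq S$ have strictly decreasing values. There is a desingularizer $\chi$ such that, for all large $k$ and all $e\in(0,e_k)$,*

$$\operatorname{dist}\big(x_k,\{z\in X:f(z)\le f^*+e\}\big)\le\chi(e_k)-\chi(e). \tag{3.1}$$

*Consequently, $\sum_{j\ge k}d_j\le\chi(e_k)$ for all large $k$.*

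*Proof* Cover the compact set $\{x\in S:f(x)=f^*\}$ by finitely many open neighborhoods from Property C. Let $\chi$ be the sum of their desingularizers. By compactness of $S$, there is $\eta>0$ such that

$$\chi'(f(x)-f^*)\operatorname{sl}(x)\ge1\quad\text{for }x\in S,\ \ 0<f(x)-f^*<\eta. \tag{3.2}$$

Let $e_k<\eta$ and $a\in(0,1)$, and define

$$\Phi(z):=\chi(\max\{f(z)-f^*,e\})+a\|z-x_k\|.$$

If $f(z)>f(x_k)$, then $\Phi(z)>\Phi(x_k)$. Thus $\Phi$ attains its minimum over $X$ at some $z\in S$ with $f(z)\le f(x_k)$.

Suppose that $f(z)>f^*+e$. Then every $z'\in X$ near $z$ satisfies

$$\chi(f(z)-f^*)-\chi(f(z')-f^*)\le a\|z-z'\|.$$

The mean value theorem gives $\chi'(f(z)-f^*)\operatorname{sl}(z)\le a<1$, contrary to (3.2). Hence $f(z)\le f^*+e$, and $\Phi(z)\le\Phi(x_k)$ reads $a\|z-x_k\|\le\chi(e_k)-\chi(e)$. Letting $a\uparrow1$ proves (3.1).

Letting $e\uparrow e_{k+1}$ in (3.1) gives $d_k\le\chi(e_k)-\chi(e_{k+1})$, and these bounds telescope. □

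We now introduce our substitute for strong convexity. Given a map $T$ from $K$ to a Euclidean space, call a function $h$ *$T$-curved* if

$$J_h(x,x'):=\frac{h(x)+h(x')}2-h\Big(\frac{x+x'}2\Big)\ge\|T(x)-T(x')\|^2\quad\text{for all }x,x'\in K.$$

Adding a convex function preserves this property. A finite maximum of $T$-curved functions is also $T$-curved, as one sees by using the function that attains the maximum at the midpoint.

A *kernel* is a convex function $\varphi:\Omega\to\mathbb R$ that has a locally Lipschitz gradient and is strictly convex on $K$. An example that is not strongly convex is $\sum_jx_j^4$. The next lemma is a local version of cocoercivity [14, Theorem 2.1.5].

**Lemma 3.2** *If $\varphi$ is a kernel, then $\nabla\varphi$ is Lipschitz and one-to-one on $K$, and $\varphi$ is $(c\nabla\varphi)$-curved for some $c>0$.*

*Proof* Strict convexity gives $\langle\nabla\varphi(x)-\nabla\varphi(x'),x-x'\rangle>0$ for distinct $x,x'\in K$, so $\nabla\varphi$ is one-to-one.

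Choose $\rho>0$ so that the compact convex set $K_\rho:=\{x:\operatorname{dist}(x,K)\le\rho\}$ lies in $\Omega$. Let $M>0$ be a Lipschitz constant of $\nabla\varphi$ on $K_\rho$, large enough that $M\rho\ge\operatorname{diam}\nabla\varphi(K)$. Fix $x,x'\in K$ with midpoint $y$, and put

$$\omega(z):=\varphi(z)-\varphi(y)-\langle\nabla\varphi(y),z-y\rangle\ge0.$$

For $z\in K$, the point $z-\nabla\omega(z)/M$ lies in $K_\rho$. The descent lemma at this point gives $0\le\omega(z)-\|\nabla\omega(z)\|^2/(2M)$. Therefore

$$J_\varphi(x,x')=\frac{\omega(x)+\omega(x')}2\ge\frac{\|\nabla\omega(x)\|^2+\|\nabla\omega(x')\|^2}{4M}\ge\frac{\|\nabla\varphi(x)-\nabla\varphi(x')\|^2}{8M}.\qquad\square$$

The following estimate takes the place of (1.1).

**Lemma 3.3** *Let $\{x_k\}\subseteq S$ have strictly decreasing values, and fix $k$. Let $T$ be $\ell$-Lipschitz on $K$, and let $\Lambda$ be $T$-curved. Suppose that, for all $z\in S_{k+1}$,*

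$$\Lambda(x_{k+1})\le0,\qquad \Lambda\Big(\frac{z+x_{k+1}}2\Big)\ge0,\qquad \Lambda(z)\le L\|z-x_k\|^2. \tag{3.3}$$

*Then*

$$\|T(x_{k+1})-T(x_k)\|\le\big(\ell+\sqrt{L/2}\,\big)\,d_k. \tag{3.4}$$

*Proof* For $z\in S_{k+1}$, (3.3) gives

$$\|T(x_{k+1})-T(z)\|^2\le J_\Lambda(x_{k+1},z)\le\tfrac L2\|z-x_k\|^2.$$

Also $\|T(z)-T(x_k)\|\le\ell\|z-x_k\|$. Apply the triangle inequality and take the infimum over $z$. □

We will use two choices of $\Lambda$. The first is a function that describes the feasible set of the subproblem.

**Proposition 3.4** *Assume Property C, and let $T$ be $\ell$-Lipschitz on $K$. Let $\{x_k\}\subseteq S$ have strictly decreasing values. Suppose that, for every $k$, the point $x_{k+1}$ minimizes $f$ over $\{x\in C:\Gamma_k(x)\le0\}$, where $\Gamma_k$ is $T$-curved and*

$$\Gamma_k(z)\le L\|z-x_k\|^2\quad\text{for all }z\in S.$$

*Then (3.4) holds for every $k$, and $\sum_k\|T(x_{k+1})-T(x_k)\|<\infty$.*

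*Proof* For $z\in S_{k+1}$, the midpoint of $z$ and $x_{k+1}$ lies in $C$ and has a smaller objective value than $x_{k+1}$. By optimality of $x_{k+1}$, the function $\Gamma_k$ is positive there. Thus $\Lambda=\Gamma_k$ satisfies (3.3), and Lemmas 3.3 and 3.1 apply. □

The second choice is a Lagrangian. Let $\Delta$ be the unit simplex in $\mathbb R^{p+1}$, with indices $0,\dots,p$. For an SPCA sequence, put

$$h_0^k:=f-f(x_{k+1}),\qquad h_i^k:=G_i^k\quad(i\ge1).$$

No point of $C$ makes all these functions negative, since $x_{k+1}$ solves $(P_k)$. If finitely many finite convex functions are nowhere simultaneously negative on a convex set, some convex combination of them is nonnegative on that set [16, Theorem 21.1]. Hence there is $\lambda^k\in\Delta$ with

$$\Lambda_k:=\sum_{i=0}^p\lambda_i^kh_i^k\ge0\quad\text{on }C. \tag{3.5}$$

For $\bar x\in X$, let $\mathcal M(\bar x)$ be the set of $\lambda\in\Delta$ such that

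$$\lambda_ig_i(\bar x)=0\ \ (i\ge1),\qquad\Big\langle\lambda_0\nabla f(\bar x)+\sum_{i\ge1}\lambda_i\nabla g_i(\bar x),\,x-\bar x\Big\rangle\ge0\ \ (x\in C).$$

The point $\bar x$ is a *Fritz John point* if $\mathcal M(\bar x)\neq\emptyset$, and a *KKT point* if some $\lambda\in\mathcal M(\bar x)$ has $\lambda_0>0$.

We call $\bar x$ *qualified* if some $\hat x\in C$ satisfies $\langle\nabla g_i(\bar x),\hat x-\bar x\rangle<0$ for all active $i$. Taking $x=\hat x$ above then shows that every $\lambda\in\mathcal M(\bar x)$ has $\lambda_0>0$. For $C=\mathbb R^n$ this is the Mangasarian–Fromovitz condition, so the regular points of [5] are qualified.

**Lemma 3.5** *Assume Properties A and B. If $(x_k,\lambda^k)\to(\bar x,\lambda)$ along a subsequence, then $\lambda\in\mathcal M(\bar x)$. In particular, every accumulation point of $\{x_k\}$ is a Fritz John point, and every qualified one is a KKT point.*

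*Proof* We have $f(x_{k+1})\to f^*=f(\bar x)$. Inserting (2.1) into (3.5) and passing to the limit gives

$$\lambda_0(f(x)-f(\bar x))+\sum_{i\ge1}\lambda_ig_i(x)+L\|x-\bar x\|^2\ge0,\qquad x\in C\cap U.$$

At $x=\bar x$, this forces $\lambda_ig_i(\bar x)=0$ for all $i\ge1$. The left side therefore has a local minimum over $C$ at $\bar x$. Its first-order optimality condition gives $\lambda\in\mathcal M(\bar x)$. The last assertion follows from the compactness of $\Delta$. □

**Theorem 3.6** *Let $\{x_k\}$ be generated by the SPCA method, with $S$ compact and with Properties A, B and C. Suppose that one of the following holds.*

i. *The objective $\varphi:=f$ is a kernel, and some accumulation point of $\{x_k\}$ is qualified.*

ii. *There are an accumulation point $x^*$ and a kernel $\varphi$ such that $\sum_{i:\lambda_i>0}h_i^k-\varphi$ is convex on $K$ for every $\lambda\in\mathcal M(x^*)$ and every $k$.*

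iii. *There is a kernel $\varphi$ such that $G_i^k-\varphi$ is convex on $K$ for every $i=1,\dots,p$ and every $k$.*

*Then $\{x_k\}$ converges to a Fritz John point $x^*$ of $(P)$, and*

$$\sum_k\|\nabla\varphi(x_{k+1})-\nabla\varphi(x_k)\|<\infty. \tag{3.6}$$

*The limit is a KKT point if it is qualified, and in particular in case i.*

*Proof* By Lemma 3.5, it suffices to prove convergence and (3.6). Both are trivial if the method stops, so assume that it does not.

*Case i.* At a qualified accumulation point, every multiplier has $\lambda_0>0$. Each sum in ii then contains $h_0^k$, which differs from $\varphi$ by a constant. Thus i is a special case of ii.

*Case ii.* We claim that there are $a,\rho>0$ and $k_1$ such that

$$k\ge k_1,\ \ \|x_k-x^*\|<\rho\quad\Longrightarrow\quad\Lambda_k-a\varphi\text{ is convex on }K. \tag{3.7}$$

Otherwise there are indices $k_j\to\infty$ such that $x_{k_j}\to x^*$ and $\Lambda_{k_j}-\varphi/j$ is not convex on $K$. Along a subsequence, $\lambda^{k_j}$ converges to some $\lambda$, which lies in $\mathcal M(x^*)$ by Lemma 3.5. With $I:=\{i:\lambda_i>0\}$, write

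$$\Lambda_{k_j}-\frac\varphi j=\frac1j\Big(\sum_{i\in I}h_i^{k_j}-\varphi\Big)+\sum_{i\in I}\Big(\lambda_i^{k_j}-\frac1j\Big)h_i^{k_j}+\sum_{i\notin I}\lambda_i^{k_j}h_i^{k_j}.$$

For large $j$ in the subsequence, every term on the right is convex on $K$. This contradiction proves (3.7).

Each $\Lambda_k$ satisfies (3.3). Indeed, the first inequality follows from $x_{k+1}\in X_k$ and the second from (3.5). For the third, every $z\in S_{k+1}$ has $h_0^k(z)<0$, and $G_i^k(z)\le L\|z-x_k\|^2$ by (2.1).

For the indices in (3.7), Lemma 3.2 shows that $\Lambda_k$ is $(\sqrt a\,c\nabla\varphi)$-curved. Lemma 3.3 therefore gives a constant $\kappa$ such that

$$\|\nabla\varphi(x_{k+1})-\nabla\varphi(x_k)\|\le\kappa d_k \tag{3.8}$$

whenever $k\ge k_1$ and $\|x_k-x^*\|<\rho$.

Since $K$ is compact, the continuous one-to-one map $\nabla\varphi|_K$ has a continuous inverse. Choose $\delta>0$ so that $x\in K$ and $\|\nabla\varphi(x)-\nabla\varphi(x^*)\|<\delta$ imply $\|x-x^*\|<\rho$. As $x^*$ is an accumulation point, Lemma 3.1 provides $k_2\ge k_1$ with

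$$\|\nabla\varphi(x_{k_2})-\nabla\varphi(x^*)\|+\kappa\sum_{j\ge k_2}d_j<\delta.$$

By induction using (3.8), every $k\ge k_2$ satisfies

$$\|\nabla\varphi(x_k)-\nabla\varphi(x^*)\|\le\|\nabla\varphi(x_{k_2})-\nabla\varphi(x^*)\|+\kappa\sum_{j=k_2}^{k-1}d_j<\delta,$$

and hence $\|x_k-x^*\|<\rho$. So (3.8) holds for all $k\ge k_2$, and (3.6) follows. The sequence $\nabla\varphi(x_k)$ converges, necessarily to $\nabla\varphi(x^*)$. Continuity of the inverse gives $x_k\to x^*$.

*Case iii.* By Lemma 3.2, $\Gamma_k:=\max_iG_i^k$ is $(c\nabla\varphi)$-curved. By (2.1), $\Gamma_k(z)\le L\|z-x_k\|^2$ on $S$. Proposition 3.4 gives (3.8) for all $k$, with a suitable $\kappa$, and also (3.6). Thus $\nabla\varphi(x_k)$ converges in the compact set $\nabla\varphi(K)$, and continuity of the inverse shows that $x_k$ converges. □

In case ii, no single function has to be strictly convex.

**Corollary 3.7** *Let $C=\Omega=\mathbb R^n$, assume Property C, and let $\nabla f$ be locally Lipschitz. Use the convex–concave estimates of Example 2.1. Let $x^*$ be a regular accumulation point, with KKT multipliers $\mu_1,\dots,\mu_p$. If $f+\sum_i\mu_ig_i^+$ is strictly convex on $K$, then $x_k\to x^*$.*

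*Proof* By Lemma 3.5 and regularity, $\mathcal M(x^*)$ consists of one positive multiple of $(1,\mu)$. The function $\varphi:=f+\sum_{i:\mu_i>0}g_i^+$ is the sum of a convex function and a positive multiple of $f+\sum_i\mu_ig_i^+$, so it is a kernel. It differs from the sum in case ii by an affine function. □

The usual KL rates for the objective values [2,11] also hold without (1.1).

**Proposition 3.8** *In Theorem 3.6, suppose that the method does not stop and that $x^*$ is qualified. Suppose that, at the points of $S$ where $f=f^*$, Property C holds with desingularizers proportional to $s^{1-\theta}$, for one $\theta\in[0,1)$. Then $\|\nabla\varphi(x_k)-\nabla\varphi(x^*)\|=O(e_k^{1-\theta})$, and*

i. *$e_{k+1}=O(e_k^{2-2\theta})$ if $\theta<1/2$;*

ii. *$e_k\to0$ linearly if $\theta=1/2$;*

iii. *$e_k=O(k^{-1/(2\theta-1)})$ if $\theta>1/2$.*

*If $\varphi$ and $S$ are semialgebraic, then also $\|x_k-x^*\|=O(e_k^\alpha)$ for some $\alpha>0$.*

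*Proof* The proof of Lemma 3.1 gives $\chi(s)=c_0s^{1-\theta}$. Summing (3.8) yields the first estimate.

By Lemma 3.5 and qualification, $\lambda_0^k\ge b>0$ for large $k$. Then (3.5) and (2.1) give

$$f(x_{k+1})\le f(z)+(L/b)\|z-x_k\|^2,\qquad z\in S.$$

Apply (3.1) with $e=(1-s)e_k$, and use $1-(1-s)^{1-\theta}\le s$. With $R:=Lc_0^2/b$, we obtain

$$e_{k+1}\le(1-s)e_k+Rs^2e_k^{2-2\theta}$$

for $s\in(0,1)$, and by continuity for $s=1$. For i take $s=1$, and for ii take $s=\min\{1,1/(2R)\}$. For iii take $s=e_k^{2\theta-1}/(2R)$, which is less than $1$ for large $k$. Then $e_k-e_{k+1}\ge e_k^{2\theta}/(4R)$, so by convexity

$$e_{k+1}^{1-2\theta}-e_k^{1-2\theta}\ge(2\theta-1)e_k^{-2\theta}(e_k-e_{k+1})\ge\frac{2\theta-1}{4R}.$$

Summation proves iii.

In the semialgebraic case, $\|x-x^*\|$ and $\|\nabla\varphi(x)-\nabla\varphi(x^*)\|$ are continuous semialgebraic functions with the same zero set on the compact set $S$. By the Łojasiewicz inequality [6, Corollary 2.6.7], a power of the first is bounded by a multiple of the second. This proves the last claim. □

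*Example 3.9* We construct three divergent runs from one spiral. Write $a_k\asymp b_k$ if the ratio stays between two positive constants for large $k$. For $\beta\in(0,1)$, let

$$u_k:=(1+k^{-\beta})(\cos\log k,\ \sin\log k),\qquad s_k:=u_k-u_{k+1}.$$

Every point of the unit circle is an accumulation point of $\{u_k\}$. The angular steps are of order $k^{-1}$, and the radial steps are of order $k^{-1-\beta}$, which dominates $k^{-2}$. Hence

$$\|s_k\|\asymp k^{-1},\qquad\langle u_{k+1},s_k\rangle\asymp k^{-1-\beta}.$$

For an integer $N\ge3$, the function $w(u):=\max\{\|u\|-1,0\}^N$ is convex, semialgebraic and $C^2$. It satisfies

$$w(u_k)=k^{-\beta N},\qquad\|\nabla w(u_k)\|\asymp k^{-\beta(N-1)},\qquad\langle\nabla w(u_{k+1}),s_k\rangle\asymp k^{-1-\beta N}.$$

Given $\nu\in(1,2]$ and a vector $\xi_k$ with $\langle\xi_k,s_k\rangle>0$, define

$$E_k(u):=\frac{|\langle\xi_k,u-u_k\rangle|^\nu}{\nu\langle\xi_k,s_k\rangle^{\nu-1}},\qquad c_k:=\frac{\|\xi_k\|^\nu}{\langle\xi_k,s_k\rangle^{\nu-1}}.$$

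Then $E_k$ is convex and $C^1$, and

$$0\le E_k(u)\le c_k\|u-u_k\|^\nu,\qquad E_k(u_{k+1})=\langle\xi_k,s_k\rangle/\nu,\qquad\nabla E_k(u_{k+1})=-\xi_k.$$

Each problem below has one constraint, and $C$ is the whole space. In each, $S$ is compact and Properties A and C hold. The run starts at a sufficiently large index $k$, from a feasible point with $u=u_k$.

**(a) The qualification in case i cannot be omitted.** Take $\beta=1/2$, $N=6$, $\nu=2$, and

$$f(u)=\|u\|^2,\qquad g=-w,\qquad G^k(u)=-w(u_k)-\langle\nabla w(u_k),u-u_k\rangle+E_k(u),$$

where

$$\xi_k=\mu_ku_{k+1}-\nabla w(u_k),\qquad\mu_k=\frac{2w(u_k)-\langle\nabla w(u_k),s_k\rangle}{\langle u_{k+1},s_k\rangle}\asymp k^{-3/2}.$$

Here $\langle\xi_k,s_k\rangle=2w(u_k)-2\langle\nabla w(u_k),s_k\rangle\asymp k^{-3}$. Thus $c_k$ is bounded and Property B holds. Moreover, $G^k(u_{k+1})=0$ and $\nabla G^k(u_{k+1})=-\mu_ku_{k+1}$. So $u_{k+1}$ satisfies the KKT conditions of $(P_k)$ and is its unique solution. The method diverges, although $f$ is strongly convex and every iterate is strictly feasible.

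**(b) The exponent 2 in Property B cannot be lowered.** Fix $\nu\in(1,2)$. Choose $N$ with $\nu(N+2)<2N+1$, and let $\beta=1/(N+1)$. For $x=(u,\tau)\in\mathbb R^3$, take

$$f(x)=\exp(\tau+\|u\|^2),\qquad g(x)=w(u)-\|u\|^2-\tau,\qquad G^k(x)=g(x)+\|u-u_k\|^2+E_k(u),$$

with $\xi_k=\nabla w(u_{k+1})-2s_k$. The Hessian of $f$ is positive definite, and every feasible point is regular. Since $\beta N<1$,

$$\|\xi_k\|\asymp k^{-\beta(N-1)},\qquad\langle\xi_k,s_k\rangle\asymp k^{-1-\beta N},\qquad c_k\asymp k^{\beta(\nu(N+2)-2N-1)}\to0.$$

Thus (2.1) holds on bounded sets with exponent $\nu$ in place of $2$. Eliminating $\tau$ reduces $(P_k)$ to minimizing $w(u)+\|u-u_k\|^2+E_k(u)$. This function is strongly convex, and its gradient vanishes at $u_{k+1}$. The iterates again follow the spiral.

**(c) The kernel in case iii cannot depend on $k$.** Take $\beta=1/2$, $N=6$, $\nu=2$, and

$$f(x)=\tau,\qquad g(x)=w(u)-\tau,\qquad G^k(x)=g(x)+k^{-3}\|x-x_k\|^2+E_k(u),$$

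where $x_k=(u_k,\tau_k)$ and $\xi_k=\nabla w(u_{k+1})-2k^{-3}s_k$. Then $\|\xi_k\|\asymp k^{-5/2}$ and $\langle\xi_k,s_k\rangle\asymp k^{-4}$, so $c_k\to0$ and Property B holds. The constraint of $(P_k)$ reads

$$w(u)+k^{-3}\|u-u_k\|^2+E_k(u)\le\tau-k^{-3}(\tau-\tau_k)^2.$$

The left side has the unique minimizer $u_{k+1}$, and the right side is strictly increasing for $\tau\le\tau_k$. Hence the solution of $(P_k)$ has $u=u_{k+1}$. The method diverges, although each estimate is strongly convex and every feasible point is regular.

*Remark 3.10* These examples do not address the necessity of Property C or of the Lipschitz condition on the kernel. Also, (3.6) asserts finite length for $\{\nabla\varphi(x_k)\}$ only. Finite length of $\{x_k\}$ follows if $\varphi$ is strongly convex, but we do not claim it in general.

## 4 Nonconvex truss topology design problems

In the truss problems of [5], the objective is linear and the estimates need not be strictly convex. The estimates also become singular when a constrained stress or displacement approaches zero. Proposition 3.4 still applies, because it allows the constraints to be rescaled and does not require $T$ to be one-to-one.

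### 4.1 The problem

Let $t$ be the vector of bar volumes. The stiffness matrix $A(t)=\sum_it_iB_iB_i^T$ is assumed positive definite for $t>0$. Problem (4.7) of [5], in the variables $x=(t,v)$, is

$$\begin{array}{ll}\min&\sum_it_i\\ \text{s.t.}&|q_j^TA(t)^{-1}r_j|\le\alpha_jv_j+\beta_j,\quad j=1,\dots,p,\\ &(t,v)\in C,\end{array} \tag{4.1}$$

where we take $q_j\ne0$. The convex set $C$ is given by the bounds $t_i\ge\epsilon>0$, linear inequalities in $v$, and compliance constraints $f_l^TA(t)^{-1}f_l\le\gamma$ for any number of loads $f_l$. We also include in $C$ the redundant inequalities $\alpha_jv_j+\beta_j\ge0$.

The problem is semialgebraic, so Property C holds. The set $S$ is compact if $v$ is absent or is bounded by the constraints. This is so for the stress and displacement constraints considered in [5].

### 4.2 The convex approximation

Write $\|z\|_Q^2:=z^TQz$ and $x_k=(t^k,v^k)$. Fix $j$ and omit it from $q_j,r_j,\alpha_j,\beta_j$. The parameters chosen in [5] are

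$$\theta=\frac{q^TA(t^k)^{-1}r}{q^TA(t^k)^{-1}q},\qquad h=A(t^k)^{-1}(\theta q-r),$$

and they satisfy $q^Th=0$. After multiplication by $2|\theta|$, the approximate constraint of [5] becomes

$$\Gamma_j^k(t,v):=\theta^2\|q\|_{A(t)^{-1}}^2+\|r+A(t)h\|_{A(t)^{-1}}^2-2|\theta|(\alpha v_j+\beta)\le0. \tag{4.2}$$

The case $\theta=0$ is excluded in [5, Remark 4.5]. We use (4.2) in that case too, so the method is always defined and agrees with that of [5] whenever the latter is defined. Put $\Gamma_k:=\max_j\Gamma_j^k$ and $X_k:=\{x\in C:\Gamma_k(x)\le0\}$.

**Lemma 4.1** *There is $L>0$ such that, whenever $x_k\in S$, we have $x_k\in X_k\subseteq X$ and $\Gamma_k(x)\le L\|x-x_k\|^2$ for all $x\in S$.*

*Proof* We have $r+A(t)h-\theta q=A(t-t^k)h$. Expanding the squared norm of this vector and using $q^Th=0$ gives

$$\Gamma_j^k(t,v)=\|A(t-t^k)h\|_{A(t)^{-1}}^2+2\theta\,q^TA(t)^{-1}r-2|\theta|(\alpha v_j+\beta). \tag{4.3}$$

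On $X$, the last two terms have a nonpositive sum. Both $h$ and $A(t)^{-1}$ are bounded for $x_k,x\in S$. This proves the quadratic bound, and in particular $x_k\in X_k$.

Now let $(t,v)\in X_k$. If $\theta\ne0$, the Cauchy–Schwarz inequality gives

$$2|\theta|\,|q^TA(t)^{-1}r|=2|\theta|\,|q^TA(t)^{-1}(r+A(t)h)|\le\theta^2\|q\|_{A(t)^{-1}}^2+\|r+A(t)h\|_{A(t)^{-1}}^2,$$

so (4.2) implies the original constraint. If $\theta=0$, then (4.2) forces $A(t)^{-1}r=-h$. Hence $q^TA(t)^{-1}r=0\le\alpha v_j+\beta$. □

It follows that Lemma 2.2 holds for this method, with the same proof. We next show that compliance is curved with respect to displacement. Let $\sigma>0$ be the least eigenvalue of $A(\epsilon,\dots,\epsilon)$.

**Lemma 4.2** *For a load $r$, let $u(t):=A(t)^{-1}r$ and $c_r(t):=r^Tu(t)$. Then $c_r$ is $(\tfrac12\sqrt\sigma\,u)$-curved.*

*Proof* For every vector $z$,

$$c_r(t)=2r^Tz-z^TA(t)z+\|u(t)-z\|_{A(t)}^2.$$

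The first two terms are affine in $t$. Choose $z=u((t+t')/2)$. Since $A(t),A(t')\succeq\sigma I$,

$$J_{c_r}(t,t')=\tfrac12\|u(t)-z\|_{A(t)}^2+\tfrac12\|u(t')-z\|_{A(t')}^2\ge\tfrac\sigma4\|u(t)-u(t')\|^2.\qquad\square$$

### 4.3 Convergence of displacements and stresses

**Theorem 4.3** *In problem (4.1), suppose that $S$ is compact and $r_1=\dots=r_p=r$. Let $\{(t^k,v^k)\}$ be generated by the SPCA method with the constraints (4.2), and put $u^k:=A(t^k)^{-1}r$.*

i. *We have $\sum_k\|u^{k+1}-u^k\|<\infty$. Thus the displacements under the load $r$ converge to some $u^*$, and the bar stresses, which are linear in $u^k$, converge as well.*

ii. *Every accumulation point of $\{t^k\}$ lies in the polytope $\{t:\ t_i\ge\epsilon,\ A(t)u^*=r,\ \sum_it_i=f^*\}$. If this polytope is a single point, the designs converge.*

iii. *If $q_j^Tu^*\ne0$ for all $j$, every accumulation point of $\{(t^k,v^k)\}$ is a KKT point of (4.1), in the sense of Sect. 3.*

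*Proof* i. We may assume that the method does not stop. By (4.2), $\Gamma_j^k$ is the sum of $c_r$, a nonnegative multiple of the convex function $c_{q_j}$, and an affine function. By Lemma 4.2, every $\Gamma_j^k$, and hence $\Gamma_k$, is $T$-curved for $T(t,v):=\frac12\sqrt\sigma\,u(t)$. This map is Lipschitz on $K$. Lemma 4.1 and Proposition 3.4 give the claim.

ii. Pass to the limit in $A(t^k)u^k=r$ and in the objective values.

iii. For large $k$, each $|\theta|$ is bounded away from zero. Put

$$g_j:=|q_j^TA(t)^{-1}r|-\alpha_jv_j-\beta_j,\qquad G_j^k:=\Gamma_j^k/(2|\theta|).$$

By (4.3) and the proof of Lemma 4.1, these functions have Properties A and B for large $k$. Let $(\bar t,\bar v)$ be an accumulation point. Each $g_j$ is continuously differentiable near it, which is all the smoothness of $g_j$ that the proof of Lemma 3.5 uses.

It remains to check that $(\bar t,\bar v)$ is qualified. The point $(2\bar t,\bar v)$ lies in $C$. Since $A(t)^{-1}$ is homogeneous of degree $-1$,

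$$\langle\nabla g_j(\bar t,\bar v),(\bar t,0)\rangle=-|q_j^Tu^*|<0\quad\text{for all }j.$$

Lemma 3.5 completes the proof. □

*Remark 4.4* Theorem 4.3 does not cover nonconvex constraints on several different loads. In that case one may modify the method by adding $\delta\|x-x_k\|^2$ to every $\Gamma_j^k$, for any fixed $\delta>0$. If $S$ is compact, Proposition 3.4 then applies with $T(x)=\frac12\sqrt\delta\,x$, so the designs themselves converge with finite length.
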